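# On the Exact Recovery of the Optimal State Feedback Gain from a Finite-Order Disturbance Response Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Linear Quadratic Regulator (LQR), the first coefficient of the optimal order-$H$ disturbance response controller is known to approximate the optimal gain $K_\star$. We ask when the $H$ coefficients determine $K_\star$ *exactly*, with neither the plant nor the cost given. We consider open-loop stable plants with $n$ states and $m$ inputs, and positive definite costs with a cross term allowed. For $m=1$, an explicit procedure recovers $K_\star$ for every instance once $H\ge 2n+1$, and recovery is impossible for almost every instance if $H\le 2n$. For $2\le m\le n$, recovery succeeds almost everywhere if $H\ge 2\lceil n/m\rceil+2$ and fails almost everywhere if $H\le 2n/m+1$. For $m>n$, it fails almost everywhere at every finite order. The results extend to unstable plants when a pre-stabilizing gain is known.

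## 1. Introduction

The discrete-time, infinite-horizon LQR problem is

$$
\min\; C:=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t+2u_t^\top Sx_t\big)
\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t+w_t, \tag{1}
$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, the $w_t\sim\mathcal N(0,I)$ are independent, and $\begin{bmatrix}Q&S^\top\\ S&R\end{bmatrix}\succ0$. Its solution is a static feedback $u_t=K_\star x_t$.

The cost is not convex in the feedback gain. A common alternative (Goulart et al., 2006; Agarwal et al., 2019) is the disturbance response controller (DRC)

$$u_t=L_1w_{t-1}+\dots+L_Hw_{t-H},$$

whose cost is convex in $L=[L_1;\dots;L_H]$. The price is a truncation error. For stable $A$, Zhang et al. (2023) proved that the first block of the optimal DRC $L^{(H)}$ converges to $K_\star$ exponentially in $H$. This converts a DRC into a state feedback without using the model, but it discards $H-1$ blocks. Can those blocks be used to remove the error altogether?

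**Our contribution.** For stable $A$, we determine when $L^{(H)}$ alone fixes $K_\star$.

| Inputs | $K_\star$ is determined | $K_\star$ is not determined |
|---|---|---|
| $m=1$ | every instance, $H\ge2n+1$ | almost every instance, $H\le 2n$ |
| $2\le m\le n$ | almost every instance, $H\ge2\lceil n/m\rceil+2$ | almost every instance, $H\le 2n/m+1$; some instances, every $H$ |
| $m>n$ | at most a null set | almost every instance, every $H$ |

The threshold is thus exact whenever $m$ divides $n$. For other $m\le n$, at most two values of $H$ remain undecided. The positive results use an explicit procedure, which also recovers $(A,B)$ outside degenerate cases.

The recovery proof has two ideas. First, the linear relations among the rows of $L^{(H)}$ reveal $H$ Taylor coefficients of a product $a(z)\Phi(z)$, where $a$ is a denominator of the plant and $\Phi$ is the spectral density of the cost. Second, the symmetry of $\Phi$ gives *linear* equations for $a$. For one input, positivity of $\Phi$ makes their solution unique up to scale.

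**Related Work.** The closest work is Zhang et al. (2023), and we use the normal equations established there and in Zhang et al. (2022). Goulart et al. (2006) convert disturbance feedback into an equivalent state feedback with memory, using the model.

Inverse optimal control traditionally recovers a cost when the dynamics are known (Kalman, 1964; H. Zhang et al., 2019). Geadah et al. (2025) and Yu and Ni (2026) show that a finite horizon also helps to identify unknown dynamics, and that principle is theirs. Both work with closed-loop state matrices obtained from state measurements. A DRC lists only inputs, so neither these matrices nor the successive Riccati gains are available here.

Our last reconstruction step is the shift argument of Ho and Kalman (1966), and Lemma 10 uses order-update identities of Levinson type (Whittle, 1963). If $B$ were known, $-L^{(H)}B$ would be the Yule–Walker coefficients of $\Phi$, and the problem would be close to partial stochastic realization (Byrnes and Lindquist, 1997). Here $B$ is unknown.

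## 2. Preliminaries and Problem Setup

We assume that $A$ is Schur stable, except in Section 3.2. We write $\|\cdot\|$ for the spectral norm, $\mathbf e_i$ for unit vectors, and $f^\sim(z):=f(1/z)^\top$.

### 2.1 State-feedback controllers

Let $G$ solve $G=A^\top GA+Q$, and define

$$J:=S+B^\top GA,\qquad D:=R+B^\top GB,\qquad \theta:=(A,B,J,D).$$

If $P$ is the usual cost-to-go matrix, then $X=P-G$ is the unique stabilizing solution of

$$X=A^\top XA+(J+B^\top XA)^\top K_\star,\qquad K_\star=-(D+B^\top XB)^{-1}(J+B^\top XA). \tag{2}$$

Hence $K_\star$ and $A_\star:=A+BK_\star$ depend only on $\theta$.

### 2.2 Disturbance response controllers

Put $M_0:=D$, and put $M_k:=JA^{k-1}B$ and $M_{-k}:=M_k^\top$ for $k\ge1$. Define

$$M^{(H)}:=[M_{i-j}]_{i,j=1}^H,\qquad J^{(H)}:=[J;JA;\dots;JA^{H-1}],\qquad \Phi(z):=\sum_{k\in\mathbb Z}M_kz^{-k}.$$

We use the following results of Zhang et al. (2022, Lemma 9) and Zhang et al. (2023, Lemmas 5, 7 and 10). The cost of a DRC is $C(L)=\operatorname{tr}(G+2L^\top J^{(H)}+L^\top M^{(H)}L)$, and $M^{(H)}\succeq\lambda_{\min}(R-SQ^{-1}S^\top)I$. The optimal DRC solves

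$$M^{(H)}L^{(H)}+J^{(H)}=0. \tag{3}$$

The sequence $L^{(\infty)}_k:=K_\star A_\star^{k-1}$ solves (3) for $H=\infty$. By the uniform bound on $M^{(H)}$, it is the only square-summable solution, and $\Phi\succ0$ on the unit circle.

### 2.3 The recovery problem

Let $\Theta$ be the set of all $\theta$ with $A$ stable, $D$ symmetric and $\Phi\succ0$ on the unit circle. For each $\theta\in\Theta$, the strict Kalman–Yakubovich–Popov lemma (Rantzer, 1996) provides a symmetric $G$ with

$$\begin{bmatrix}G-A^\top GA& J^\top-A^\top GB\\ J-B^\top GA& D-B^\top GB\end{bmatrix}\succ0.$$

So every $\theta\in\Theta$ comes from a problem (1), and we call it an *instance*. The set $\Theta$ is open. It is connected, because we can shrink $B$ to zero, then shrink $A$ and $J$ to zero, and then move $D$ to $I$. The map $\theta\mapsto L^{(H)}$ is rational, and $\theta\mapsto K_\star$ is analytic by the implicit function theorem. Neither changes when $(J,D)$ is multiplied by a positive scalar.

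"Almost every" refers to Lebesgue measure on $\Theta$. Such statements carry over to the original data, since $(A,B,Q,R,S)\mapsto(\theta,G)$ is a diffeomorphism onto an open set.

**Definition 1.** An instance is *$H$-decodable* if every instance of the same dimensions with the same $L^{(H)}$ has the same $K_\star$.

## 3. Main Results

### 3.1 Open-loop stable systems

For $m\le n$, set $\nu:=\lceil n/m\rceil$ and $\mu:=m(\nu+1)-n$. The following procedure takes a DRC $L$ of order $H\ge2\nu+1$ as its only input.

**Algorithm 1.**

1. Let the rows of $[g_0\ \cdots\ g_{H-1}]$, with $g_i\in\mathbb R^{\mu\times m}$, be a basis of the solutions of
$$\sum_{i=0}^{H-j}g_iL_{i+j}=0,\qquad j=1,\dots,H-\nu. \tag{4}$$
2. Find a nonzero $b(z)=\sum_{i=0}^\nu b_iz^i$, with $b_i\in\mathbb R^{\mu\times m}$, such that
$$\sum_{i=0}^{\nu}g_{i+l}b_i^\top=\sum_{i=0}^{\nu-l}b_{i+l}g_i^\top,\qquad l=0,\dots,H-1-\nu. \tag{5}$$
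For $0\le l\le\nu$, let $\pi_l$ be the right-hand side. Put $\pi_{-l}:=\pi_l^\top$ and $\pi(z):=\sum_{|l|\le\nu}\pi_lz^l$.
3. On the unit circle, expand $b(z)^\dagger\pi(z)(b(z)^\dagger)^*=\sum_k\hat M_kz^{-k}$, where $\dagger$ is the pseudoinverse. Choose the sign of $b$ so that $\operatorname{tr}\hat M_0>0$.
4. Set $[\hat J_1;\dots;\hat J_H]:=-\hat M^{(H)}L$, and solve $\hat J_k[\hat A\ \ \hat B]=[\hat J_{k+1}\ \ \hat M_k]$ for $1\le k<H$. Return the gain (2) of $(\hat A,\hat B,\hat J_1,\hat M_0)$.

For $m=1$, we cover degenerate instances with the following map $\mathcal D$. If $L_H=0$, set $\mathcal D(L):=L_1$. Otherwise, let the columns of $V$ be an orthonormal basis of $(\ker L)^\perp$. Run Algorithm 1 on $LV$, with $\operatorname{rank}L$ in place of $n$, and let $\mathcal D(L)$ be its output multiplied on the right by $V^\top$.

**Theorem 2 (One input).** *Let $m=1$.*

*(a) If $H\ge2n+1$, then $\mathcal D(L^{(H)})=K_\star$ for every instance. If also $\operatorname{rank}L^{(H)}=n$ and $L^{(H)}_H\ne0$, then Algorithm 1 recovers $(A,B)$.*

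*(b) If $H\le2n$, almost every instance fails to be $H$-decodable.*

Part (a) needs no controllability or genericity assumption, and the required order does not depend on the stability margin.

**Theorem 3 (Several inputs).** *Let $2\le m\le n$.*

*(a) If $H\ge2\lceil n/m\rceil+2$, then almost every instance is $H$-decodable, and Algorithm 1 recovers its $K_\star$ and $(A,B)$.*

*(b) If $H\le2n/m+1$, almost every instance fails to be $H$-decodable.*

The next theorem shows that neither "almost" nor "$m\le n$" can be dropped from Theorem 3(a).

**Theorem 4 (When no order suffices).** *Let $m\ge2$ and $n\ge1$.*

*(a) If $m>n$, almost every instance fails to be $H$-decodable for every finite $H$.*

*(b) For any $n$, the same holds for almost every instance within the linear subspace where the second row of $J$ is zero.*

*(c) For each $\lambda\in(0,1)$ and $H\ge1$, there are two instances with $A=0$ and $\|A_\star\|=\lambda$ that have the same $L^{(H)}$, while their optimal gains are at least $\frac14(1-\lambda^2)\lambda^{2H}$ apart. These instances lie in a compact subset of $\Theta$ that does not depend on $H$.*

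**Remark 5 (The first block).** The block $L_1^{(H)}$ is the first gain of the $H$-step problem with terminal weight $G$. The Riccati iterates started at $G$ obey the standard bound $0\preceq P_k-P\preceq(A_\star^k)^\top(G-P)A_\star^k$. Hence the error of this block is $O(\|A_\star^{H-1}\|^2)$. By Theorem 4(c), no function of the whole DRC has a better worst-case exponent when $m\ge2$. When $m=1$, the worst-case error drops to zero at $H=2n+1$.

Exact recovery also removes the truncation bias when the DRC is only approximately optimal.

**Corollary 6 (Inexact DRCs).** *There is a least-squares version $\hat{\mathcal D}$ of Algorithm 1 with the following property. For every instance satisfying the additional conditions in Theorem 2(a), and almost every instance in Theorem 3(a), there are $c,\varepsilon_0>0$ such that*

$$C(L)-C(L^{(H)})\le\varepsilon\le\varepsilon_0\quad\Longrightarrow\quad C(\hat{\mathcal D}(L))-C(K_\star)\le c\,\varepsilon .$$

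The constants depend on the instance and on $H$. We make no claim of uniform conditioning.

### 3.2 Extension to unstable systems

Suppose $A+BK_0$ is stable. As in Zhang et al. (2023), let $L^{(H)}$ be optimal among the controllers $u_t=K_0x_t+\sum_{k=1}^HL_kw_{t-k}$. In the input $u_t-K_0x_t$, this is a problem (1) with stable matrix $A+BK_0$, a positive definite cost, and optimal gain $K_\star-K_0$. All the results above apply to it. In particular:

**Corollary 7.** *For every single-input plant, every stabilizing $K_0$ and every $H\ge2n+1$, we have $K_\star=K_0+\mathcal D(L^{(H)})$.*

## 4. Proof of Exact Recovery

We first describe the solutions of (4) (Lemma 8). We then show that three rank conditions make Algorithm 1 correct (Lemma 9), and examine them for $m=1$. The other proofs are in the appendices.

### 4.1 Linear relations in the optimal DRC

Identify a block row $[p_0\ \cdots\ p_d]$, where $p_i\in\mathbb R^{1\times m}$, with the polynomial $p(z)=\sum p_iz^i$. Let $[f]_H$ be the part of a series $f$ with powers $0,\dots,H-1$. Define

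$$\mathcal N_d:=\Big\{p:\ \deg p\le d,\ \textstyle\sum_ip_iJA^i=0\Big\},$$

which is the left kernel of $J^{(d+1)}$. Let $\mathcal G$ be the space of rows solving (4) for $L=L^{(H)}$.

**Lemma 8.**

*(a) If $p\in\mathcal N_d$, then $p\Phi$ has no negative powers. The map $p\mapsto[p\Phi]_H$ is a bijection from $\mathcal N_{H-1}$ onto the left kernel of $L^{(H)}$.*

*(b) This map sends $\mathcal N_\nu$ into $\mathcal G$. It sends $\mathcal N_\nu$ onto $\mathcal G$ if $L^{(H+1)}_{H+1}$ has rank $m$.*

*Proof.* (a) The coefficient of $z^j$ in $p\Phi$ is $\sum_ip_iM_{i-j}$. For $j<0$ it equals $(\sum_ip_iJA^i)A^{-j-1}B=0$. For $\deg p<H$, the same formula gives $[p\Phi]_H=pM^{(H)}$. Now use (3) and the invertibility of $M^{(H)}$.

(b) A row $g$ lies in $\mathcal G$ exactly when $[z^jg]_H$ annihilates $L^{(H)}$ for $0\le j\le H-1-\nu$. If $g=[p\Phi]_H$ with $p\in\mathcal N_{H-1}$, then $[z^jg]_H=[z^jp\Phi]_H$ by (a). Since $z^j\mathcal N_\nu\subset\mathcal N_{\nu+j}$, the inclusion follows.

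Conversely, let $g\in\mathcal G$ and write $g=[p\Phi]_H$ with $p\in\mathcal N_{H-1}$. Suppose $z^jp\in\mathcal N_{H-1}$ for some $j<H-1-\nu$. By (a), $[z^{j+1}g]_H=[q\Phi]_H$ for some $q\in\mathcal N_{H-1}$. Then $r:=z^{j+1}p-q\in\mathcal N_H$ satisfies $[r\Phi]_{H+1}=vz^H$ for some row $v$.

Part (a) at order $H+1$ gives $vL^{(H+1)}_{H+1}=0$. Hence $v=0$, so $r=0$ and $z^{j+1}p\in\mathcal N_{H-1}$. By induction, $\deg p\le\nu$. ∎

### 4.2 Correctness for regular instances

Let $H\ge2\nu+1$, and let the rows of $a(z)$ be a basis of $\mathcal N_\nu$. Call $\theta$ *regular* if:

- **(R1)** $J^{(\nu)}$ has rank $n$, so that $a$ has $\mu$ rows.
- **(R2)** $L^{(H+1)}_{H+1}$ has rank $m$.
- **(R3)** For $g=[a\Phi]_H$, every solution of (5) is a scalar multiple of $a$.

These conditions do not depend on the basis. For $g=[a\Phi]_H$, equation $l$ of (5) says that the coefficient of $z^l$ vanishes in

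$$\Xi_b:=a\Phi b^\sim-b\Phi a^\sim. \tag{6}$$

Since $\Xi_b^\sim=-\Xi_b$, the coefficient of $z^{-l}$ then vanishes as well. Note that $b=a$ always solves (5).

**Lemma 9.** *If $\theta$ is regular, Algorithm 1 recovers it up to a positive scaling of $(J,D)$. Every instance with the same $L^{(H)}$ is such a scaling of $\theta$.*

*Proof.* We first show that $a(\zeta)$ has full column rank for $|\zeta|=1$. If $a(\zeta)v=0$, then $[v;\zeta v;\dots;\zeta^\nu v]=J^{(\nu+1)}x$ for some complex $x$. Thus $J^{(\nu)}(Ax-\zeta x)=0$. By (R1) and stability, $x=0$, so $v=0$.

By Lemma 8 and (R2), Step 1 returns $[a\Phi]_H$ for some basis $a$ of $\mathcal N_\nu$. By (R3), Step 2 returns $b=ca$ with $c\neq0$. The series $a\Phi a^\sim$ has no powers below $-\nu$, and by symmetry it has none above $\nu$. Therefore $\pi=c\,a\Phi a^\sim$, and Step 3 returns $\Phi/c$ with $c>0$. By (3), $\hat J_k=JA^{k-1}/c$. By (R1), the equations of Step 4 have the unique solution $(A,B)$.

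Now let $\tilde\theta$ be any instance with the same DRC. We have $\dim\tilde{\mathcal N}_\nu\ge\mu=\dim\mathcal G$, so the injection $\tilde{\mathcal N}_\nu\to\mathcal G$ of Lemma 8 is onto. Hence $[a\Phi]_H=[\tilde a\tilde\Phi]_H$ for a basis $\tilde a$ of $\tilde{\mathcal N}_\nu$. This $\tilde a$ solves the same system (5), so $\tilde a=c'a$ with $c'\ne0$.

Computing $\pi$ for $b=\tilde a$ from each instance gives $\tilde a\tilde\Phi\tilde a^\sim=c'a\Phi a^\sim$. So $\tilde\Phi=\Phi/c'$ and $c'>0$. By (3), $\tilde J^{(H)}=J^{(H)}/c'$, and the equations of Step 4 give $(\tilde A,\tilde B)=(A,B)$. ∎

### 4.3 Proof of Theorem 2(a)

*Reduction to the observable case.* If $J=0$, then $L^{(H)}=0$ and $K_\star=0$. Assume $J\ne0$. By (3), $\ker L^{(H)}=\ker J^{(H)}$, which is the unobservable subspace of $(J,A)$. This subspace is $A$-invariant, so $JA^k=JV(V^\top AV)^kV^\top$ for all $k\geq 0$.

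Thus $(V^\top AV,V^\top B,JV,D)$ is an observable instance with the same $\Phi$. By (3), its optimal responses of all orders, including $\infty$, become those of $\theta$ after right multiplication by $V^\top$. We may therefore assume that $(J,A)$ is observable. Then (R1) holds with $\nu=n$, and we can take $a$ to be the characteristic polynomial of $A$. The space $\mathcal N_d$ consists of the multiples of $a$ of degree at most $d$.

*Condition (R3) always holds.* Let $b$ solve (5), and put $f:=ab^\sim-ba^\sim$. Then $\Xi_b=\Phi f$. Since $H-1-n\ge n$, the coefficients of $\Phi f$ vanish for all powers in $[-n,n]$. But $f$ contains only those powers. Hence

$$\int_0^{2\pi}\Phi(e^{i\omega})\,|f(e^{i\omega})|^2\,d\omega=0 .$$

As $\Phi>0$, we get $f=0$, that is, $b/a=(b/a)^\sim$. The left side has no poles in $|z|\ge1$, including infinity. The right side has none in $|z|\le1$. So $b/a$ is constant.

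*Either (R2) holds or the first block is exact.* Let $s$ be the lowest power in $a\Phi$. The constant term of $a\Phi a^\sim$ is positive, so $0\le s\le n$. For any $h>n$, Lemma 8(a) shows that the left kernel of $L^{(h)}$ has the basis $[z^ja\Phi]_h$, $0\le j\le h-1-n$. The lowest powers of these elements are $s+j$. Now $L^{(h)}_h=0$ means that $z^{h-1}$ lies in this kernel, which happens exactly when $s=n$.

If $s<n$, then $L^{(H)}_H\ne0$ and (R2) holds, so Lemma 9 recovers $K_\star$ and $(A,B)$.

If $s=n$, then $L^{(h)}_h=0$ for all $h>n$. The first $h-1$ rows of (3) then give $L^{(h)}=[L^{(h-1)};0]$. So $L^{(n)}$, padded with zeros, solves (3) for $H=\infty$. Hence $\mathcal D(L^{(H)})=L^{(H)}_1=K_\star$. ∎

## 5. Numerical Example

The following example can be checked by hand. Take $A=2/3$, $B=1$, $Q=2$, $R=9$ and $S=0$. Then $K_\star=-1/6$, and (3) gives

$$L^{(3)}=-\tfrac{4}{1023}\,[43;\ 22;\ 12],\qquad L_1^{(3)}\approx-0.1681 .$$

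From these three numbers, Step 1 finds $g=[-18\ \ 33\ \ 4]$. Equation (5) reads $33b_0+4b_1=-18b_1$, so $b=z-2/3$ and $\pi=45-18(z+z^{-1})$. Step 3 gives $(\hat M_0,\hat M_1,\hat M_2)=\frac35(63,12,8)$. Step 4 gives $\hat A=2/3$, $\hat B=1$ and $\hat J_1=36/5$. Equation (2) then has $X=-9/5$ and returns exactly $-1/6$.

## 6. Conclusion

For a stable or pre-stabilized single-input plant, truncating the optimal DRC design at order $2n+1$ loses no information about $K_\star$, and no smaller order has this property. With $2\le m\le n$ inputs, about $2n/m$ blocks are generically necessary and sufficient, while some instances defeat every finite order. The exact generic threshold when $m$ does not divide $n$, and the conditioning of the recovery, remain open.

## Appendix A. Proofs of Theorem 3(a) and Corollary 6

*Proof of Theorem 3(a).* By Lemma 9, it suffices to show that almost every instance is regular. Each of (R1)–(R3) says that a matrix rational in $\theta$ has its largest possible rank. For (R3), choose $a$ by Cramer's rule from a nonzero $n\times n$ minor of $J^{(\nu)}$, and recall that (5) always has the solution $a$. One example for each condition is therefore enough.

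Condition (R2) holds at $\theta_\circ:=(I/2,\,0,\,[I\ \ 0],\,I)$, where $L_k=-2^{1-k}[I\ \ 0]$.

For (R1) and (R3), put $d:=m\nu-n<m$. Let $(J,A)$ be a direct sum of $m$ pairs, each consisting of $\mathbf e_1^\top$ and an upper shift matrix. Give the first $d$ pairs size $\nu-1$ and the others size $\nu$. All sizes are positive, since $\nu=1$ forces $d=0$. Then (R1) holds, $JJ^\top=I$ and $AJ^\top=0$.

Let $T:=\frac15(I+Z)$, where $Z$ is the $m\times m$ upper shift, and take $B=J^\top T$ and $D=I$. We obtain

$$\Phi=I+Tz^{-1}+T^\top z\succ0,\qquad a=\big[\,z^\nu I_m;\ \ z^{\nu-1}[I_d\ \ 0]\,\big].$$

Let $b=[b';b'']$ solve (5). The powers in $\Xi_b$ lie in $[-\nu-1,\nu+1]$, and $H-1-\nu\ge\nu+1$. So $\Xi_b=0$.

The upper left block of this identity is $\Phi U=U^\sim\Phi$, where $U:=z^\nu(b')^\sim$ is a polynomial. If $U\ne0$, the highest power on the left is $1+\deg U$, while on the right it is at most $1$. So $U$ is constant, and comparing coefficients gives $U=U^\top$ and $TU=UT$. A matrix commuting with $Z$ is upper triangular Toeplitz, so $U=cI$.

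After subtracting $ca$ from $b$, we have $b'=0$. The upper right block then reads $z^\nu\Phi(b'')^\sim=0$, so $b''=0$. This proves (R3). ∎

*Proof of Corollary 6.* The instances in question are regular, by Section 4.3 and the proof above. Define $\hat{\mathcal D}$ by three changes to Algorithm 1:

- In Step 1, take an orthonormal basis for the eigenspace of the $\mu$ smallest eigenvalues of the Gram matrix of (4).
- In Step 2, minimize the squared residual of (5) over $b$ of unit Frobenius norm, and symmetrize $\pi_0$.
- In Step 4, use least squares.

The output does not depend on the orthonormal basis. At $L=L^{(H)}$, the kernels in Steps 1 and 2 have dimensions exactly $\mu$ and $1$, so both eigenvalue problems have a spectral gap. Also, $b(z)$ has full column rank on the circle, the system in Step 4 has full column rank, and $\Theta$ is open. Hence $\hat{\mathcal D}$ is smooth near $L^{(H)}$, and $\|\hat{\mathcal D}(L)-K_\star\|=O(\|L-L^{(H)}\|)$.

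The claim follows from $C(L)-C(L^{(H)})\ge\lambda_{\min}(M^{(H)})\|L-L^{(H)}\|^2$ and $C(K)-C(K_\star)=O(\|K-K_\star\|^2)$. ∎

## Appendix B. Proofs of Theorems 2(b) and 3(b)

Let $m\le n$. Let $r_1$ and $r_2$ be the maximal Jacobian ranks on $\Theta$ of $\theta\mapsto L^{(H)}$ and $\theta\mapsto(L^{(H)},K_\star)$. By analyticity and connectedness, both are attained on an open set of full measure. On that set, the constant rank theorem makes the level sets of $L^{(H)}$ manifolds tangent to $\ker dL^{(H)}$. If $r_2>r_1$, then $K_\star$ varies along each of them. So it suffices to prove $r_2>r_1$.

**Lemma 10.** *For $H\ge2$, we have $r_1\le n^2+(H-1)m^2$.*

*Proof.* Write $L=L^{(H)}$. The last $H-1$ and the first $H-1$ block rows of (3) give, respectively,

$$L_{k+1}=L^{(H-1)}_k(A+BL_1),\qquad L_k=L_k^{(H-1)}+W_kL_H,\qquad 1\le k<H,$$

with $W_k\in\mathbb R^{m\times m}$ rational in $\theta$. On a dense open set containing $\theta_\circ$, both $A+BL_1$ and the first $m$ columns of $L_H$ form invertible matrices. There,

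$$L_k=L_{k+1}N+W_kL_H,\qquad N:=(A+BL_1)^{-1}.$$

This relation is unchanged when $(N,W_k)$ is replaced by $(N-UL_H,\ W_k+L_{k+1}U)$. Choose $U$ so that the first $m$ columns of the new $N$ vanish. Then $\theta\mapsto L$ factors smoothly through $(L_H,N,W_1,\dots,W_{H-1})$, which has $mn+n(n-m)+(H-1)m^2$ free entries. ∎

To bound $r_2$, we work near $B=0$. At $B=0$ we have $K_\star=-D^{-1}J$ and $A_\star=A$. By the inverse function theorem,

$$(K,F,E,D):=(K_\star,\ A_\star,\ D^{-1}B^\top,\ D)$$

are local coordinates there. Subtracting (3) at orders $H$ and $\infty$ gives

$$\sum_{j=1}^HM_{k-j}\big(L^{(H)}_j-KF^{j-1}\big)=B^\top(A^\top)^{H-k}\sum_{i\ge0}(A^\top)^iJ^\top KF^{H+i}.$$

Up to terms of order $\|E\|$, we have $M^{(H)}=I\otimes D$, $A=F$ and $J=-DK$. Hence, with an analytic remainder,

$$L^{(H)}_k=KF^{k-1}-E(F^\top)^{H-k}\Gamma(D)F^H+O(\|E\|^2),\qquad \Gamma(D):=\sum_{i\ge0}(F^\top)^iK^\top DKF^i. \tag{7}$$

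Partition $\{1,\dots,n\}$ into sets $I_1,\dots,I_m$ whose sizes differ by at most one, with $I_1$ smallest. Our base point has $E=0$, $D=I$ and $F=\operatorname{diag}(\alpha_i)$, with distinct $\alpha_i\in(0,1)$. Row $l$ of $K$ is the indicator vector of $I_l$. By Vandermonde's determinant, $\mathcal O:=[K;\dots;KF^{H-2}]$ has rank $\min\{(H-1)m,n\}$, and $\Gamma(I)\succ0$. By (7), a variation at the base point satisfies

$$\delta K-\delta L_1=\delta E\,F^{H-1}\Gamma(I)F^H, \tag{8}$$

which vanishes only for $\delta E=0$. When $\delta E=0$,

$$\delta L_1=\delta K,\qquad \delta L_{k+1}=\delta L_kF+KF^{k-1}\delta F. \tag{9}$$

**Case 1: $(H-1)m<n$.** Here $\mathcal O$ has full row rank, so (9) produces every $\delta L$ while keeping $\delta K=\delta L_1$. By (8), varying $E$ produces a further direction. Thus $r_2>Hmn\ge r_1$.

**Case 2: $n\le(H-1)m<2n$.** Fix $D$, and suppose $\delta L=0$ and $\delta K=0$. Then (8) gives $\delta E=0$, and (9) gives $\mathcal O\,\delta F=0$, so $\delta F=0$. The Jacobian columns for $(K,F,E)$ are therefore independent. By Lemma 10, $r_2\ge n^2+2mn>r_1$. Cases 1 and 2 prove Theorem 2(b).

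**Case 3: $(H-1)m=2n$ and $m\ge2$.** The columns for $(K,F,E)$ are independent as before, and we need one more. Let $D=I+t\Sigma$ with $\Sigma:=\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top$. Fix $i_0\in I_1$ and put $E_0:=\mathbf e_1\mathbf e_{i_0}^\top$.

Evaluate the Jacobian in $(K,F,E,t)$ at $E=\epsilon E_0$ and $t=0$, and divide its $t$-column by $\epsilon$. By (7), this matrix has a limit as $\epsilon\to0$. It suffices to show that the limit has independent columns. If it does not, there are $\delta F$ and $\delta E$ with

$$K\,\delta(F^{k-1})=\big[\delta E\,F^{H-k}\Gamma(I)+E_0F^{H-k}\Gamma(\Sigma)\big]F^H,\qquad 1\le k\le H. \tag{10}$$

For $i\in I_l$ and $j\in I_{l'}$, we have $\Gamma(D)_{ij}=D_{ll'}/(1-\alpha_i\alpha_j)$. Put $I':=I_2\cup\{i_0\}$ and $\zeta_i:=1/\alpha_i$. Put $\phi_i:=\alpha_i^{H-2}\delta E_{1i}$ for $i\in I_2$, and $\phi_{i_0}:=\alpha_{i_0}^{H-2}\ne0$. Take entry $(1,j)$ of (10) with $j\in I_2$, and form linear combinations over $k$. For every polynomial $p$ of degree less than $H$, this gives

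$$\sum_{i\in I_1}\delta F_{ij}\,\frac{p(\alpha_i)-p(\alpha_j)}{\alpha_i-\alpha_j}=\alpha_j^H\sum_{i\in I'}\frac{\phi_i\,p(\zeta_i)}{\zeta_i-\alpha_j}.$$

Let $\chi_l:=\prod_{i\in I_l}(z-\alpha_i)$. The left side vanishes for $p=1$ and for $p=(z-\alpha_j)\chi_1$. The latter is admissible because $|I_1|+1\le 2n/m=H-1$. So the functional

$$\ell(q):=\sum_{i\in I'}\frac{\phi_i\,q(\zeta_i)}{\chi_2(\zeta_i)}$$

annihilates $\chi_1\chi_2$ and all $\chi_2/(z-\alpha_j)$ with $j\in I_2$. The latter span the polynomials of degree less than $|I_2|$. Since $\ell\neq0$ has $|I_2|+1$ distinct nodes, it is a nonzero multiple of the divided difference at those nodes.

The nodes exceed $1$, while the roots of the monic polynomial $\chi_1\chi_2$ lie in $(0,1)$. Its derivative of order $|I_2|$ is therefore positive on $(1,\infty)$, and so is its divided difference. This contradicts $\ell(\chi_1\chi_2)=0$. Hence $r_2\ge n^2+2mn+1>r_1$, which completes the proof of Theorem 3(b). ∎

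## Appendix C. Proof of Theorem 4

*Part (c).* First let $n=1$ and $m=2$. Put $\eta:=(1-\lambda^2)\lambda^{2H}/(1-\lambda^{2H})\le\lambda^2$. For $t>0$, put $\gamma:=1+t+\eta$ and take

$$A=0,\qquad B=\gamma^{-1}[\lambda\ \ -t],\qquad J=[-\gamma;\,0],\qquad D=\operatorname{diag}(1+\lambda^2+t,\ t). \tag{11}$$

On the unit circle, $\Phi_{22}=t$ and $\det\Phi=t|1-\lambda z|^2$, so this is an instance. Write $L_k=[y_k;v_k]$ and $y_{H+1}=0$. The second components of (3) give $v_k=-y_{k+1}$. The first components then become

$$(1+\lambda^2+t)y_1-\lambda y_2=\gamma,\qquad (1+\lambda^2)y_k=\lambda(y_{k-1}+y_{k+1})\quad(2\le k\le H).$$

Their solution is $y_k=(\lambda^{k-1}-\lambda^{2H+1-k})/(1-\lambda^{2H})$, which does not depend on $t$. The infinite system has the solution $y_k=\gamma\lambda^{k-1}/(1+t)$. Therefore

$$K_\star=\Big(1+\frac{\eta}{1+t}\Big)[1;\,-\lambda],\qquad A_\star=\lambda .$$

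The gains for $t=1$ and $t=3$ are at least $\eta/4$ apart. Compactness holds because (11) is an instance for every $\eta\in[0,\lambda^2]$. For larger $n$ and $m$, pad $A$, $B$ and $J$ with zeros and $D$ with an identity block.

The other two parts rest on a general deformation.

**Lemma 11.** *Let $\Pi=\Pi^\top$ satisfy $\Pi J=0$. Define $W:=\sum_{i\ge0}A^iB\Pi B^\top(A^\top)^i$, and $Y_h:=-J^{(h)\top}L^{(h)}$ for $h\le\infty$. If $K_\star W(Y_H-Y_\infty)\ne0$, then $\theta$ is not $H$-decodable.*

*Proof.* We have $\Pi M_k=0$ for $k\ge1$. So the coefficient of $z^{-l}$ in $\Phi\Pi\Phi$ is $\Delta_l=\sum_{i\ge0}M_{l+i}\Pi M_{-i}$. For $l\ge1$ this equals $JA^{l-1}B'$, where $B':=\sum_{i\ge0}A^iB\Pi M_{-i}$. Thus $\theta_\epsilon:=(A,\,B+\epsilon B',\,J,\,D+\epsilon\Delta_0)$ has density $\Phi+\epsilon\Phi\Pi\Phi$, and it is an instance for small $\epsilon$.

Fix $h\le\infty$, and put $\xi_k:=\sum_{j=1}^hM_{k-j}L^{(h)}_j$ for $k\in\mathbb Z$. For $k\ge1$ we have $\Pi\xi_k=0$. This follows from (3) if $k\le h$, and from $\Pi M_{k-j}=0$ if $k>h$. For $k\le0$ we have $\xi_k=-B^\top(A^\top)^{-k}Y_h$. Hence, for $1\le i\le h$,

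$$\sum_{j=1}^h\Delta_{i-j}L^{(h)}_j=\sum_{k\le0}M_{i-k}\Pi\xi_k=-JA^{i-1}WY_h .$$

By (3), the optimal response of order $h$ for $\theta_\epsilon$ is $L^{(h)}(I+\epsilon WY_h)^{-1}$ when $\epsilon$ is small.

Replacing $(A,B,J)$ by $(T^{-1}AT,\,T^{-1}B,\,JT)$ multiplies all optimal responses on the right by $T$. Apply this to $\theta_\epsilon$ with $T=I+\epsilon WY_H$. The resulting instance has DRC $L^{(H)}$ and optimal gain

$$K_\star(I+\epsilon WY_\infty)^{-1}(I+\epsilon WY_H)=K_\star+\epsilon K_\star W(Y_H-Y_\infty)+O(\epsilon^2).\qquad∎$$

*Parts (a) and (b).* A countable union of null sets is null, so we may fix $H$. For (a), take $\Pi:=\det(J^\top J)I-J\operatorname{adj}(J^\top J)J^\top$ on $\Theta$. For (b), take $\Pi:=\mathbf e_2\mathbf e_2^\top$ on the stated slice of $\Theta$, which is connected by the path used in Section 2.3. In both cases $\Pi J=0$, and $K_\star W(Y_H-Y_\infty)$ is analytic. It remains to find one point where it is nonzero.

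For the instance (11) with $\Pi=\mathbf e_2\mathbf e_2^\top$, we have

$$K_\star\ne0,\qquad W=t^2/\gamma^2,\qquad Y_H-Y_\infty=-\gamma\eta/(1+t)\ne0.$$

For (b), pad this instance as in part (c). For (a), take its direct sum with $n-1$ scalar instances $(0,0,1,1)$. Then add $m-n-1$ inputs with unit weight in $D$ and zero entries in $B$ and $J$. Now $J$ has rank $n$, and $\Pi$ is a positive multiple of the orthogonal projector onto $\ker J^\top$. In both cases the block coming from (11) is nonzero, and Lemma 11 completes the proof. ∎
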